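# THE COST OF ADAPTATION IN ESTIMATING A NORMAL MEAN MATRIX: DIMENSION PLUS LOG DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix $M$ is observed with independent Gaussian errors of known variance $\sigma^2$. A class of candidate estimators is given. Each is a polynomial function of the data, possibly divided by a scalar polynomial, with degrees at most $k$. The coefficients of the candidates lie in an algebraic variety of dimension $D$ and degree $\Delta$. This paper constructs an estimator whose quadratic loss exceeds that of the best candidate in hindsight by at most $Ck^2\sigma^2(1+D+\log\Delta+y)$, with probability at least $1-e^{-y}$. The constant $C$ is universal. There is no sample splitting, and no condition on $M$, on the size of the matrix, or on the size of the coefficients. For fixed $k$, the worst-case order in $D$ and $\Delta$ is best possible. For every affine space of polynomial candidates that contains the unbiased estimator, the minimax regret lies between $\sigma^2d$ and $Ck^2\sigma^2d$, where $d$ is the generic dimension of the set of fitted values. The construction is explicit, but it is not claimed to be computationally efficient.

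## 1 INTRODUCTION

Consider the $p\times q$ data matrix
$$X=M+E,\tag{1}$$
where $M$ is unknown and the entries of $E$ are independent $N(0,\sigma^2)$. Until Section 5, $\sigma^2$ is known. Matrices are identified with vectors in $\mathbb R^n$, $n=pq$, and $|\cdot|$ is the Euclidean norm. The loss of an estimator $\hat M$ is $|\hat M-M|^2$.

Beran (2008) showed that total least squares and total shrinkage both arise by minimizing estimated risk over classes of candidates $XA$. He proved that this adaptation has asymptotically negligible cost when $q$ is fixed, $p$ grows, and the signal-to-noise ratio is bounded. Behind that result stands a general question. Given a class $\mathcal F$ of estimators, how much must be lost because one data set both computes the candidates and chooses among them? The benchmark used here is the *oracle loss*
$$L_{\mathcal F}(X,M)=\inf_{f\in\mathcal F}|f(X)-M|^2 .\tag{2}$$
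Its expectation is at most the smallest risk in the class.

Suppose that the candidates are rational functions of the data of degree at most $k$, in the sense of Section 2.1. Suppose also that their coefficients lie in a variety of dimension $D$ and degree $\Delta$. Section 3 constructs an estimator $\hat M$, and Section 4 proves that, for every $M$ and every $y\ge0$,
$$P\Big[\,|\hat M-M|^2\le L_{\mathcal F}(X,M)+Ck^2\sigma^2(1+D+\log\Delta+y)\Big]\ge1-e^{-y}.\tag{3}$$
Throughout, $C$ and $c_*$ denote positive universal constants.

Linear candidates have $k=1$. Their matrices need not be symmetric, commuting or bounded. A finite class has $D=0$, with $\Delta$ equal to its size, while a linear space has $\Delta=1$. For every affine space of polynomial candidates that contains $X$ itself, (3) and a matching lower bound determine the minimax regret up to a factor depending only on $k$.

For candidates that do not depend on the data, the optimal rates of aggregation are due to Nemirovski (2000) and Tsybakov (2003). Their results reach data-dependent candidates through sample splitting, which changes the benchmark because the candidates are then computed from noisier data.

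Without splitting, the theory has been developed mostly for linear and affine candidates. Kneip (1994) and Bellec and Yang (2020) treat ordered smoothers, and Beran and Dümbgen (1998) treat diagonal shrinkage. Leung and Barron (2006) and Dalalyan and Salmon (2012) use exponential weights. Bellec (2018) obtains the optimal logarithmic remainder for finitely many affine estimators with bounded operator norms. Peng (2026) studies optimal aggregation rates for affine estimators, and analyzes linear aggregation through the dimension of their span and the minimal stable rank within it. For nonlinear candidates, Tibshirani and Rosset (2019) and Bellec and Zhang (2021) study tuning by Stein's (1981) unbiased risk estimate. To my knowledge, (3) is new for unrestricted linear spans of affine estimators, for general algebraic classes of them, and for nonlinear polynomial candidates.

Minimizing unbiased estimated risk cannot give (3). For $n=2$ and the class $\{aX:a\in\mathbb R\}$, it produces $(1-2\sigma^2/|X|^2)X$, which has infinite risk. The method used here replaces the divergence in Stein's identity by a determinant of a random compression of the Jacobian. That determinant is dominated by the area element of an algebraic graph over a sphere. Its expectation can therefore be bounded by Bézout's inequality, in which neither $n$ nor the size of the coefficients appears.

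Several ingredients have earlier sources. Restricting a Gaussian problem to a random sphere extends the use of random circles by Kane (2011). Bounding areas by degrees is a standard device of tame geometry (Yomdin and Comte, 2004). Random compressions estimate traces in Girard (1989). The final averaging step is a Kirszbraun-type argument, as in Minty (1970).

Unlike Beran's asymptotics, the argument requires Gaussian errors. The constant $C$ that it yields is large.

## 2 ORACLE ESTIMATORS

This section describes the candidate classes and gives lower bounds on the cost of imitating their oracles.

### 2.1 Algebraic candidate classes

Let $k\ge1$. A *candidate of degree at most $k$* is a function $f=P/Q$, where $P:\mathbb R^n\to\mathbb R^n$ and $Q:\mathbb R^n\to\mathbb R$ are polynomials of degree at most $k$ and $Q\not\equiv0$. It is identified with the coefficient vector of $(P,Q)$. A *polynomial candidate* has $Q=1$. At a given $x$, candidates with $Q(x)=0$ are disregarded.

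A *variety* is the common zero set of a collection of complex polynomials. Its dimension is the largest dimension of an irreducible component, and its degree is the sum of the degrees of all components. A *cone* is a variety closed under multiplication by complex scalars.

A *grading* of a nonempty class $\mathcal F$ is a function $c:\mathcal F\to\{1,2,\dots\}$ such that every nonempty set $\{f:c(f)\le N\}$ lies in a variety $V_N$ with
$$\dim V_N+\log\deg V_N\le N.\tag{4}$$
If all of $\mathcal F$ lies in a variety of dimension $D$ and degree $\Delta$, the constant $1+\lfloor D+\log\Delta\rfloor$ is a grading.

**PROPOSITION 2.1.** *Let $V$ and $U$ be varieties.*

*a) $\deg(V\times U)=\deg V\deg U$. If they lie in the same space, $\deg(V\cap U)\le\deg V\deg U$.*

*b) The Zariski closure of the image of $V$ under a polynomial map of degree at most $s$, $s\ge1$, has dimension at most $\dim V$ and degree at most $s^{\dim V}\deg V$.*

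*c) Consider polynomial equations on $V\times U$ that are affine in the first variable and of degree at most $\kappa$, $\kappa\ge1$, in the second. Their solution set has at most*
$$2^{\dim V+\dim U}\kappa^{\dim U}\deg V\deg U$$
*irreducible components.*

*Proof.* Part a is in Heintz (1983).

For b, take $V$ irreducible and let $e\le\dim V$ be the dimension of the closure. A generic affine subspace of codimension $e$ meets the closure in as many points as its degree, and all these points lie in the image. Their preimage has at least that many components. It is cut out of $V$ by $e$ equations of degree at most $s$, so a applies.

For c, embed $U$ by all monomials of degree at most $\kappa$. By b, the embedded copy $U^*$ has degree at most $\kappa^{\dim U}\deg U$. The equations say that a quadratic map on $V\times U^*$ vanishes. The solution set is thus a linear section of the graph of that map. Apply b to the graph, and then a. □

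### 2.2 Lower bounds on regret

For a class of polynomial candidates, define the minimax regret
$$\operatorname{Reg}(\mathcal F)=\inf_{\hat M}\sup_M \mathrm E\big[|\hat M-M|^2-L_{\mathcal F}(X,M)\big].$$
An *averaging estimator* takes its value in the closed convex hull of $\{f(X):f\in\mathcal F\}$. Let $\operatorname{Reg}_0(\mathcal F)\ge\operatorname{Reg}(\mathcal F)$ be the minimax regret among averaging estimators.

An *affine class* has the form $\{f_0+\sum_jw_jf_j:w\in\mathbb R^D\}$ with polynomial $f_j$. Its *rank* is
$$d=\max_x\operatorname{rank}[f_1(x),\dots,f_D(x)].$$
The maximum is attained at almost every $x$.

**THEOREM 2.2.**

*a) An affine class of rank $d$ has $\operatorname{Reg}_0\ge\sigma^2d$. If it contains the estimator $X$, then also $\operatorname{Reg}\ge\sigma^2d$.*

*b) For integers $0\le D\le n$ and $\Delta\ge1$, some class of constant candidates, lying in a variety of dimension $D$ and degree at most $\Delta$, has $\operatorname{Reg}\ge0.15\,\sigma^2\min\{n,D+\lfloor\log_2\Delta\rfloor\}$.*

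*c) For every $k,d\ge1$ there are an $n$ and an affine class of rank $d$ and degree at most $k$ with $\operatorname{Reg}_0\ge c_*k\sigma^2d$.*

*Proof.* a) Let $\Pi_X$ be the orthogonal projection onto the span of $f_1(X),\dots,f_D(X)$. For an averaging estimator,
$$|\hat M-M|^2-L_{\mathcal F}(X,M)=|\Pi_X(\hat M-M)|^2.\tag{5}$$
Give $M$ the prior $N(0,\tau^2I_n)$ and put $\beta=\tau^2/(\tau^2+\sigma^2)$. The posterior is $N(\beta X,\beta\sigma^2I_n)$, so (5) has expectation at least $\beta\sigma^2d$.

If the class contains $X$, then $L_{\mathcal F}=|(I-\Pi_X)(M-X)|^2$. Its expectation is at most $(n-d)\beta\sigma^2+n(1-\beta)\sigma^2$, whereas every estimator has Bayes risk at least $n\beta\sigma^2$. Let $\beta\to1$ in both cases.

b) Let $b=\min\{n-D,\lfloor\log_2\Delta\rfloor\}$ and take the constants in $\mathbb R^D\times\{-\sigma,\sigma\}^b\times\{0\}$. For $M$ in this set the oracle loss is zero. Under a product prior with increasingly diffuse normal coordinates and fair signs, each free coordinate contributes $\sigma^2$ in the limit. Each sign contributes at least $\sigma^2P[N(0,1)>1]>0.15\sigma^2$.

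c) Take $\sigma=1$. By a, we may assume that $k$ is large. Let $\varphi$ be the standard normal density, $t=\sqrt k$, and $b=\lceil t/\varphi(t)\rceil$. Use $d$ blocks of $b$ coordinates. Let $f_0=0$, and let $f_j$ have entries $x_i^k$ on block $j$ and zero elsewhere.

Give the $M_i$ independent priors on $\{0,t/2\}$, with odds $e^{-3t^2/8}$ on $t/2$. The posterior odds are $e^{t(X_i-t)/2}$. The marginal density of $X_i$ lies between $\varphi/2$ and $2\varphi$ on $(-\infty,t]$, and is at most $2\varphi(t)e^{-t(x-t)/2}$ for $x>t$. Hence
$$P[|X_i|>t]\le C/b,\qquad P[t-1/t\le X_i\le t]\ge1/(2b).$$
For $|x|\le t$ we have $(x/t)^{2k}\varphi(x)\le\varphi(t)e^{-t(t-|x|)}$. So within one block, $\mathrm E\sum_i(X_i/t)^{2k}1\{|X_i|\le t\}\le C$.

It follows that, with probability bounded away from zero, $\sum_i(X_i/t)^{2k}\le C$ and some $X_i$ lies in $[t-1/t,t]$. That coordinate carries a fraction at least $c_*$ of $|f_j(X)|^2$, and its posterior variance is at least $t^2/20$. Each block therefore contributes at least $c_*k$ to the expectation of (5). □

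## 3 ADAPTIVE ESTIMATORS

The construction has two steps. The first defines confidence sets for $M$ that are narrow in every direction in which two candidates differ. The second turns these sets into one estimator.

### 3.1 A determinant in place of estimated risk

Fix an integer $N\ge1$. Let $\mathcal G$ be a cone of polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree at most $r$, with
$$\dim\mathcal G\le N,\qquad\deg\mathcal G\le e^N.\tag{6}$$
Put $m=4N$, $\rho=\sqrt{2m}$ and $\kappa=r+2$. The pairing $\langle u,v\rangle=\sum u_iv_i$ is bilinear, and a prime denotes transposition without conjugation.

Suppose first that $\mathcal G$ is irreducible and differs from $\{0\}$. Let $\mathcal G(x)$ be the Zariski closure of $\{g(x):g\in\mathcal G\}$. It is an irreducible cone in $\mathbb C^n$. Let $d$ be the maximum of its dimension over $x$, so that $1\le d\le N$. The dimension of $\mathcal G(x)$ is the largest rank of $g\mapsto g(x)$ on a tangent space at a smooth point of $\mathcal G$. It therefore equals $d$ for almost every real $x$.

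With $\ell$ ranging over complex $d\times n$ matrices and $e_1$ the first unit vector in $\mathbb C^d$, consider
$$\mathcal Y=\{(x,\ell,v):\ v=g(x)\text{ for some }g\in\mathcal G,\ \ \ell v=e_1\}.$$
This set is constructible. Its dimension is at most $(n+d)+(dn-d)$, which is the dimension of the space of pairs $(x,\ell)$. By generic smoothness (Mumford, 1976, Chapter 3), there is a proper subvariety of pairs outside which $\mathcal Y$ is locally a disjoint union of finitely many holomorphic graphs $v_j(x,\ell)$. Call the pairs outside this subvariety *regular*. Almost every pair in $\mathbb R^n\times\mathbb C^{d\times n}$ is regular.

For real $x$, let $u_j=\operatorname{Re}v_j(x,\ell)$, and let $\dot u_j$ be its $n\times n$ Jacobian matrix in $x$. Give $\ell$ independent standard complex normal entries. Let $G$ be an independent $n\times m$ matrix of standard real normal entries. For a trial mean $\mu\in\mathbb R^n$ and a trial standard deviation $s>0$, set
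$$B_j(\mu,s)=\frac{s\,G'\dot u_jG-s^{-1}\langle x-\mu,u_j\rangle I_m}{\kappa\rho},\qquad\Lambda(B)=\det(I_m+B'B)^{1/2},$$
and
$$W(x,\mu,s)=\mathrm E_{\ell,G}\sum_j1\{|G'u_j|\le\rho\}\,\Lambda\big(B_j(\mu,s)\big).\tag{7}$$
The expectation of $G'\dot u_jG$ over $G$ is $(\operatorname{div}u_j)I_m$. Thus $B_j$ compares the two sides of Stein's identity for the vector field $u_j$.

For a general cone, let $W$ be the sum of (7) over its nonzero irreducible components, each of which is a cone. Define
$$\mathcal S(x)=\{(\mu,s):W(x,\mu,s)\le e^{16N}\}.\tag{8}$$
There is a null set of $x$ at which, for some component, either $\dim\mathcal G(x)<d$ or $(x,\ell)$ fails to be regular for almost every $\ell$. On that set, put $\mathcal S(x)=\emptyset$.

### 3.2 From confidence sets to an estimator

**THEOREM 3.1.** *Let $\{(\mu_i,z_i,a_i)\}$ be a nonempty collection in $\mathbb R^n\times\mathbb R^n\times[0,\infty)$ such that*
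$$\langle\mu_i-\mu_j,z_i-z_j\rangle-\tfrac12|z_i-z_j|^2\le\tfrac12(a_i+a_j)\quad\text{for all }i,j.\tag{9}$$
*Then some $z$ in the closed convex hull of the $z_i$ satisfies $|z-\mu_i|^2\le|z_i-\mu_i|^2+a_i$ for every $i$.*

*Proof.* Each constraint defines a compact ball, so it suffices to treat finite collections. For a probability vector $w$, let $\bar z=\sum w_iz_i$. Then
$$\sum_iw_i\big(|\bar z-\mu_i|^2-|z_i-\mu_i|^2\big)=\sum_{i,j}w_iw_j\Big(\langle\mu_i-\mu_j,z_i-z_j\rangle-\tfrac12|z_i-z_j|^2\Big)\le\sum_iw_ia_i.$$
The function $\sum_iw_i(|z-\mu_i|^2-|z_i-\mu_i|^2-a_i)$ is convex in $z$ and linear in $w$. The minimax theorem on the convex hull and the simplex gives the result. □

Now let $\mathcal F$ be a graded class of degree at most $k$. Let $\mathcal G_N$ be the Zariski closure of
$$\{t(P\tilde Q-\tilde PQ):\ t\in\mathbb C,\ \ (P,Q),(\tilde P,\tilde Q)\in V_N\},$$
with $\mathcal G_N=\{0\}$ if no candidate has grade at most $N$. This is a cone of maps of degree at most $2k$. By (4) and Proposition 2.1,
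$$\dim\mathcal G_N\le2N+1\le4N,\qquad\deg\mathcal G_N\le3^{2\dim V_N+1}(\deg V_N)^2\le e^{4N}.$$
Let $\mathcal S_N(x)$ be the set (8) for this cone, formed with $4N$ in place of $N$ and with $r=2k$. Define
$$\nu(x,\mu,s)=\min\{t\in\{1,2,\dots\}:(\mu,s)\in\mathcal S_N(x)\text{ for all }N\ge t\},$$
where $\min\emptyset=\infty$. Put $C_0=1152e^{17}$ and $C_1=64C_0$.

The *adaptive estimator* $\hat M$ is the point $z$ of least norm in the closed convex hull of $\{f(X):f\in\mathcal F\}$ that satisfies
$$|z-\mu|^2\le|f(X)-\mu|^2+C_1k^2\sigma^2\{c(f)+\nu(X,\mu,\sigma)\}\quad\text{for all }\mu\in\mathbb R^n,\ f\in\mathcal F.\tag{10}$$
Section 4.3 shows that such points exist. On the null set where no candidate is defined, put $\hat M=0$.

The estimator is Lebesgue measurable. Indeed, $\mathcal F$ may be replaced by a countable subset that is dense within each grade. The distance from a fixed point to the feasible set is the supremum of its distances to the sets defined by finitely many constraints. That supremum is measurable by the measurable projection theorem.

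Averaging cannot be replaced by selection. Suppose that $n=1$, the candidates are the constants $\pm a$, and $M=\pm\sigma$. Any selection rule errs with probability above $0.15$ for one of the two signs. An error costs $4a\sigma$, which is unbounded in $a$.

## 4 FINITE SAMPLE THEORY

### 4.1 Confidence sets, loss, and regret

**THEOREM 4.1.** *Let $\mathcal G$ be a cone of polynomial maps of degree at most $r$ that satisfies (6).*

*a) Under model (1), $P[(M,\sigma)\in\mathcal S(X)]\ge1-e^{-N}$ for every $M$ and $\sigma$.*

*b) If $(\mu,s)$ and $(\tilde\mu,\tilde s)$ belong to $\mathcal S(x)$, then for every $g\in\mathcal G$,*
$$\Big|\Big\langle\frac{x-\mu}{s^2}-\frac{x-\tilde\mu}{\tilde s^2},\,g(x)\Big\rangle\Big|^2\le\frac{C_0(r+2)^2N}{\min(s,\tilde s)^2}\,|g(x)|^2.\tag{11}$$

For known $\sigma$, this gives simultaneous confidence intervals for the data-dependent contrasts $\langle M,g(X)\rangle$, for all real $g\in\mathcal G$. For fixed $r$, their widths are at most of order $\sigma\sqrt N|g(X)|$. That is the order of Scheffé's intervals for an $N$-dimensional space of fixed contrasts.

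**THEOREM 4.2.** *Let $\mathcal F$ be a class of candidates of degree at most $k$ with grading $c$. Under model (1) with known $\sigma$, for every $M$ and $y\ge0$, the adaptive estimator satisfies*
$$|\hat M-M|^2\le\inf_{f\in\mathcal F}\Big\{|f(X)-M|^2+Ck^2\sigma^2\big(c(f)+y\big)\Big\}\tag{12}$$
*with probability at least $1-e^{-y}$. In particular, if $\mathcal F$ lies in a variety of dimension $D$ and degree $\Delta$, the constant grading yields (3) and*
$$\sup_M\mathrm E\big[|\hat M-M|^2-L_{\mathcal F}(X,M)\big]_+\le Ck^2\sigma^2(1+D+\log\Delta).\tag{13}$$

Theorem 2.2b shows that, for fixed $k$, the order of (13) cannot be improved in general when $1\le D+\log\Delta\le n$. For affine classes the order is determined class by class.

**THEOREM 4.3.** *Every affine class of degree at most $k$ and rank $d\ge1$ satisfies*
$$\sigma^2d\le\operatorname{Reg}_0(\mathcal F)\le Ck^2\sigma^2d.$$
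*If the class contains the estimator $X$, the same bounds hold for $\operatorname{Reg}(\mathcal F)$.*

By Theorem 2.2c, the factor $k^2$ in the bound on $\operatorname{Reg}_0$ cannot be reduced below order $k$. The exact dependence on $k$ is left open.

### 4.2 Examples

*Total least squares and total shrinkage.* The $q\times q$ matrices of rank at most $j$ form a quadratic image of a space of dimension $2qj$. By Proposition 2.1b, $1+4q\operatorname{rank}(A)$ grades the candidates $XA$. Hence, with probability at least $1-e^{-y}$,
$$|\hat M-M|^2\le\inf_A\big\{|XA-M|^2+C\sigma^2(1+q\operatorname{rank}(A)+y)\big\}.$$
Because $A$ is chosen in hindsight, the comparison includes every total least squares fit and Beran's total shrinkage estimator. For $p\ge q$, the full class has minimax regret of exact order $\sigma^2q^2$.

*Multivariate trends.* Let $S_1,\dots,S_J$ be arbitrary $p\times p$ matrices, such as lags, smoothers or graph operators. The candidates $X+\sum_jS_jXA_j$ form an affine class of some rank $d\le Jq^2$. Its minimax regret has exact order $\sigma^2d$, whatever $p$ and the $S_j$ may be.

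*Nonlinear shrinkage of singular values.* The candidates $X\,g(X'X)$, with $g$ a real polynomial of degree at most $s$, form an affine class of rank at most $s+1$ and degree at most $2s+1$. The regret is at most $C\sigma^2(s+1)^3$ for all $p$ and $q$.

*Sparse combinations.* Let $f_1,\dots,f_J$ be any polynomial estimators of degree at most $k$. Combinations of at most $s$ of them lie in $\binom Js$ linear spaces of dimension at most $s$. So one estimator competes with the best $s$-term combination, for all $1\le s\le J$ at once, with remainder $Ck^2\sigma^2\{s\log(eJ/s)+y\}$.

*Several quadratic penalties.* Let $H_1,\dots,H_D$ be positive semidefinite $n\times n$ matrices, and consider the candidates $(I+\sum_j\lambda_jH_j)^{-1}X$ with $\lambda_j\ge0$. The adjugate and the determinant have degree at most $n$ in $\lambda$. Thus $\Delta\le n^D$, and the regret is at most $C\sigma^2D\log(en)$.

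For $D=1$ the logarithm is unnecessary in the comparison with the best risk (Bellec and Yang, 2020). For $D\ge2$ it is needed. To see this, split the coordinates into $\lfloor D/2\rfloor$ blocks of size at least $b=\lfloor n/\lfloor D/2\rfloor\rfloor$, and suppose $b\ge16$. Give each block the two penalties $\operatorname{diag}(t^{2i})$ and $\operatorname{diag}(t^{-2i})$. With weights $t^{-2j-1}$ and $t^{2j-1}$, the total penalty is $2/t$ at coordinate $j$ and at least $t$ elsewhere in the block.

Place one mean of size $\sigma\sqrt{\log b}/2$ uniformly among $b$ coordinates of each block. For large $t$, the best candidate has risk at most $2\sigma^2$ per block. By Fano's inequality, every estimator has Bayes risk at least $\sigma^2(\log b)/16$ per block. Consequently, for large $n$ and $2\le D\le\sqrt n$, the worst-case regret of tuning $D$ penalties has exact order $\sigma^2D\log n$.

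### 4.3 Proofs

Three propositions prepare the proof of Theorem 4.1. In the first two, $V\subset\mathbb C^n$ is an irreducible cone of dimension $d\ge1$, and $dA$ is $2d$-dimensional Hausdorff measure on $V$. The common kernel of $d-1$ independent standard complex normal linear forms meets $V$, almost surely, in finitely many complex lines. Let $\mathcal L$ contain one unit vector from each of these lines.

**PROPOSITION 4.4.**

*a) If $\phi$ is entire, $v_0\in V$ and $t>0$, then*
$$\int_{V\cap\{|v-v_0|\le t\}}|\phi|^2\,dA\ge|\phi(v_0)|^2\,\pi^dt^{2d}/d!.$$

*b) If $\phi\ge0$ is a Borel function that is constant on punctured complex lines through the origin, then*
$$\mathrm E\sum_{w\in\mathcal L}\phi(w)=\pi^{-d}\int_V\phi(v)e^{-|v|^2}dA.$$

Both statements are classical. Part a is the mean value inequality on a stationary varifold (Simon, 1983, Section 17). It applies because a complex variety is area minimizing with density at least one (Chirka, 1989), and $|\phi|^2$ is subharmonic on it. Part b is Crofton's formula in complex projective space (Howard, 1993), written in polar coordinates. Its constant is fixed by taking $V$ linear.

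**PROPOSITION 4.5.** *If $N\ge d$ is an integer, $h\in\mathbb R^n$, and $v_0\in V$ is a unit vector, then*
$$\mathrm E\sum_{w\in\mathcal L}|\langle h,w\rangle|^{2N}\ge(2e)^{-N}|\langle h,v_0\rangle|^{2N}.$$

*Proof.* Let $v_1=\sqrt Nv_0$ and $\phi(v)=\langle h,v\rangle^N\exp(-\langle\bar v_1,v-v_1\rangle)$. Integrating Proposition 4.4a, centered at $v_1$, against $2te^{-t^2}dt$ gives
$$\pi^{-d}\int_V|\langle h,v\rangle|^{2N}e^{-|v|^2}dA=e^{-N}\pi^{-d}\int_V|\phi|^2e^{-|v-v_1|^2}dA\ge(N/e)^N|\langle h,v_0\rangle|^{2N}.$$
By polar coordinates and Proposition 4.4b, the left side equals
$$\frac{(N+d-1)!}{(d-1)!}\;\mathrm E\sum_{w\in\mathcal L}|\langle h,w\rangle|^{2N}.$$
The ratio of factorials is at most $(2N)^N$. □

**PROPOSITION 4.6.** *For real $m\times m$ matrices $B,\tilde B$ and numbers $a,b\in[0,1]$,*
$$|\det(aB-b\tilde B)|\le\Lambda(B)\Lambda(\tilde B).$$

*Proof.* Write $aB-b\tilde B=[B,\ I]\,[aI,\ -b\tilde B']'$. By the Cauchy–Binet and Cauchy–Schwarz inequalities, its squared determinant is at most $\det(BB'+I)\det(a^2I+b^2\tilde B'\tilde B)$. □

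**Proof of Theorem 4.1a.** It suffices to show, for an irreducible nonzero cone $\mathcal G$ of dimension at most $N$, that
$$\mathrm E\,W(X,M,\sigma)\le2^{16N+2}(\deg\mathcal G)^2.\tag{14}$$
Summing over components then gives $\mathrm EW\le2^{16N+2}e^{2N}\le e^{15N}$, and Markov's inequality completes the proof.

*Reduction to a sphere.* Let $Z$ be an $n\times(m+1)$ standard normal matrix, and let $\alpha$ be uniform on the unit sphere $S^m\subset\mathbb R^{m+1}$. Take $Z$, $\alpha$ and $\ell$ independent. Let the columns of $T_\alpha$ be an orthonormal basis of $\alpha^\perp$, chosen measurably. Given $\alpha$, the vector $Z\alpha$ and the matrix $ZT_\alpha$ are independent and standard normal. We may therefore compute (14) with
$$X=M+\sigma Z\alpha,\qquad G=ZT_\alpha .$$

Condition on $(Z,\ell)$. Almost surely, the points $\alpha$ for which $(X,\ell)$ is regular form an open subset of $S^m$ of full measure. The pairs $(\alpha,v_j(X,\ell))$ form a finite covering $\Omega$ of that set. Equip $\Omega$ with the metric and the surface measure $d\alpha$ of the sphere. With $u=\operatorname{Re}v$, define on $\Omega$
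$$\psi=(I-\alpha\alpha')Z'u,\qquad\Gamma=\big(\alpha,\ \psi/(\kappa\rho)\big)\in\mathbb R^{2m+2}.$$

Then $|\psi|=|G'u|$. Differentiating along the columns of $T_\alpha$, and using $T_\alpha'\alpha=0$, gives
$$T_\alpha'\,d\psi=\sigma G'\dot uG-(\alpha'Z'u)I_m=\kappa\rho\,B(M,\sigma).$$
Thus $d\Gamma'd\Gamma\succeq I_m+B'B$, where $B=B(M,\sigma)$. By the Cauchy–Binet formula,
$$\Lambda(B)\le\sum_S|\det d\Gamma_S|.\tag{15}$$
Here $S$ runs over the choices of $m$ coordinates of $\Gamma$, of which there are at most $2^{2m+2}$.

*The range of one projection.* Fix $S$, consisting of $i$ coordinates of $\psi/(\kappa\rho)$ and $m-i$ coordinates of $\alpha$. Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. On $\{|\psi|\le\rho\}$, the map $\Gamma_S$ takes values in the product of a unit ball in $\mathbb R^{m-i}$ and a ball of radius $1/\kappa$ in $\mathbb R^i$. This product has volume at most
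$$\kappa^{-i}2^{m/2}\omega_m.\tag{16}$$

*Counting preimages.* Fix $\eta\in\mathbb R^m$. We bound the number of points of $\Omega$ at which $\Gamma_S=\eta$ and $\det d\Gamma_S\ne0$.

Let $U\subset\mathbb C^{m+1}$ be defined by $\alpha'\alpha=1$ and by the values that $\eta$ prescribes for $m-i$ coordinates of $\alpha$. It has dimension $i$ and degree at most 2. Let $\bar{\mathcal G}$ be the cone obtained by conjugating coefficients. Write $x=M+\sigma Z\alpha$. For $(g,\tilde g,\alpha)\in\mathcal G\times\bar{\mathcal G}\times U$, impose the equations
$$\ell g(x)=e_1,\qquad\bar\ell\,\tilde g(x)=e_1,$$
and require that the $i$ selected coordinates of
$$(I-\alpha\alpha')Z'\,\frac{g(x)+\tilde g(x)}{2\kappa\rho}$$
take the values prescribed by $\eta$. All these equations are affine in $(g,\tilde g)$ and have degree at most $r+2=\kappa$ in $\alpha$. By Proposition 2.1c, the solution set has at most
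$$2^{2N+i+1}\kappa^i(\deg\mathcal G)^2\tag{17}$$
irreducible components.

Let $(\al_0,v_0)$ be one of the points being counted, lying on the branch $v_j$, and put $x_0=M+\sigma Z\alpha_0$. Choose $g_0\in\mathcal G$ with $g_0(x_0)=v_0$. Then $(g_0,\bar g_0,\alpha_0)$ is a solution. At every nearby solution, regularity forces
$$g(x)=v_j(x,\ell),\qquad\tilde g(x)=\overline{v_j(\bar x,\ell)}.$$
The remaining equations are then the holomorphic extension of $\Gamma_S=\eta$ to the complex sphere. Their Jacobian at $\alpha_0$ is nonsingular, so $\alpha=\alpha_0$.

The polynomial map $(g,\tilde g,\alpha)\mapsto(\alpha,g(x))$ is thus constant on the solution set near this solution. It is consequently constant on every irreducible component through it. Distinct points being counted therefore give distinct components, and (17) bounds their number.

*The area bound.* In the product of (16) and (17) the powers of $\kappa$ cancel. The area formula and (15) yield
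$$\int_{\Omega\cap\{|\psi|\le\rho\}}\Lambda(B)\,d\alpha\le2^{2m+2}\,2^{m/2}\,2^{2N+m+1}\,\omega_m(\deg\mathcal G)^2.$$
The sphere $S^m$ has area at least $2\omega_m$. Divide by this area, use $m=4N$, and average over $(Z,\ell)$ to obtain (14). □

**Proof of Theorem 4.1b.** Assume $g(x)\ne0$, and work with an irreducible component of $\mathcal G$ that contains $g$. Its statistic (7) is at most $e^{16N}$ at both parameter values. Put
$$h=\frac{x-\mu}{s^2}-\frac{x-\tilde\mu}{\tilde s^2},\qquad s_0=\min(s,\tilde s).$$
The Jacobian $\dot u_j$ cancels in the difference
$$s^{-1}B_j(\mu,s)-\tilde s^{-1}B_j(\tilde\mu,\tilde s)=-\frac{\langle h,u_j\rangle}{\kappa\rho}I_m.$$
Multiply by $s_0$ and apply Proposition 4.6 to get
$$\Lambda\big(B_j(\mu,s)\big)\,\Lambda\big(B_j(\tilde\mu,\tilde s)\big)\ge\Big(\frac{s_0|\langle h,u_j\rangle|}{\kappa\rho}\Big)^{4N}.$$
The indicator in (7) does not involve the parameters. The Cauchy–Schwarz inequality therefore gives
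$$e^{16N}\ge\Big(\frac{s_0}{\kappa\rho}\Big)^{2N}\mathrm E_{\ell,G}\sum_j1\{|G'u_j|\le\rho\}\,|\langle h,u_j\rangle|^{2N}.\tag{18}$$

Take $V=\mathcal G(x)$ and form $\mathcal L$ from the last $d-1$ rows of $\ell$. The points of $V$ that are not values at $x$ of members of $\mathcal G$ lie in a variety of dimension less than $d$. That variety almost surely misses $\{v:\ell v=e_1\}$. Hence the $v_j$ are exactly the points $w/\zeta_w$, $w\in\mathcal L$, where $\zeta_w$ is the first row of $\ell$ applied to $w$.

Choose the phase of each $w$ so that $\langle h,w\rangle\ge0$. Given the last $d-1$ rows, each $\zeta_w$ is standard complex normal. With probability $(e^{-1}-e^{-2})/2$, both $1\le|\zeta_w|^2\le2$ and $\cos^2(\arg\zeta_w)\ge1/2$. On that event, $u=\operatorname{Re}(w/\zeta_w)$ satisfies
$$|u|\le1,\qquad\langle h,u\rangle^2\ge\langle h,w\rangle^2/4.$$
For such $u$, Markov's inequality gives $P_G[|G'u|^2\le2m]\ge1/2$. Since $(e^{-1}-e^{-2})/4>1/18$, Proposition 4.5 shows that the expectation in (18) is at least
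$$\frac1{18}\,(8e)^{-N}\,\frac{|\langle h,g(x)\rangle|^{2N}}{|g(x)|^{2N}}.$$
Insert $\rho^2=8N$ and take $N$th roots. This gives (11) with $C_0=18\cdot64\,e^{17}$. □

**Proof of Theorem 4.2.** We first check that the constraints (10) can be met. Fix $x$, and consider two pairs $(\mu,f)$ and $(\tilde\mu,\tilde f)$ whose constraints are finite. Let $N$ be the largest of $c(f)$, $c(\tilde f)$, $\nu(x,\mu,\sigma)$ and $\nu(x,\tilde\mu,\sigma)$.

Both $(\mu,\sigma)$ and $(\tilde\mu,\sigma)$ lie in $\mathcal S_N(x)$. The difference $v=f(x)-\tilde f(x)$ is a scalar multiple of $(P\tilde Q-\tilde PQ)(x)$, so it is the value at $x$ of a member of $\mathcal G_N$. Theorem 4.1b, with $r=2k$ and $4N$ in place of $N$, gives
$$\langle\mu-\tilde\mu,v\rangle^2\le C_1k^2\sigma^2N|v|^2.$$
Therefore
$$\langle\mu-\tilde\mu,v\rangle-\tfrac12|v|^2\le\tfrac12C_1k^2\sigma^2N.$$
This implies (9) for the points $f(x)$ and the numbers $a=C_1k^2\sigma^2\{c(f)+\nu(x,\mu,\sigma)\}$. By Theorem 3.1, the feasible set is nonempty. It is closed and convex, so $\hat M$ is well defined.

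By Theorem 4.1a, for every integer $t\ge1$,
$$P[\nu(X,M,\sigma)>t]\le\sum_{N\ge t}e^{-4N}\le e^{-t}.$$
Hence $\nu(X,M,\sigma)\le1+y$ with probability at least $1-e^{-y}$. Taking $\mu=M$ in (10), and using $c(f)\ge1$, proves (12). The constant grading gives (3), and integration over $y$ gives (13). □

**Proof of Theorem 4.3.** The lower bounds are in Theorem 2.2a. For the upper bound, choose $d$ of the maps $f_1,\dots,f_D$ whose values are linearly independent at one point. Their values are then independent almost everywhere. The subclass that they generate with $f_0$ has almost surely the same fitted values as $\mathcal F$. It lies in a variety of dimension $d$ and degree one. Apply (13), noting that $\hat M$ is an averaging estimator. □

## 5 FURTHER RESULTS

Subsection 5.1 replaces $\sigma$ by an estimate. Subsection 5.2 allows correlated errors with known covariance.

### 5.1 Estimated variance

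Let $\hat\sigma>0$ be any statistic. It may depend on $X$, as does the smallest singular value estimator in Beran (2008).

**THEOREM 5.1.** *For every graded class of degree at most $k$, there is an averaging estimator $\hat M$, depending only on $(X,\hat\sigma)$, with the following property under model (1). For every $M$, $\sigma$ and $y\ge0$, with probability at least $P[\sigma/2\le\hat\sigma\le2\sigma]-e^{-y}$,*
$$|\hat M-M|^2\le\inf_{f\in\mathcal F}\Big\{|f(X)-M|^2+Ck^2\sigma^2\big(c(f)+y\big)\Big\}+3\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2|E|^2.$$

*Proof.* Index the constraints by $(\mu,s,f)$, with $\hat\sigma/2\le s\le2\hat\sigma$. Put $b=(1-\hat\sigma^2/s^2)(x-\mu)$, and replace the last term of (10) by
$$a=12C_1k^2\hat\sigma^2\{c(f)+\nu(x,\mu,s)\}+3|b|^2.$$
For two constraints, define $h$, $v$ and $N$ as in Section 4.3. Then $\tilde\mu-\mu=\hat\sigma^2h+b-\tilde b$, and (11) gives
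$$\hat\sigma^4\langle h,v\rangle^2\le4C_1k^2\hat\sigma^2N|v|^2.$$
It follows that
$$\langle\mu-\tilde\mu,v\rangle-\tfrac12|v|^2\le\tfrac32\big(4C_1k^2\hat\sigma^2N+|b|^2+|\tilde b|^2\big)\le\tfrac12(a+\tilde a).$$
By Theorem 3.1 the constraints are feasible. Let $\hat M$ be the feasible point of least norm, and use the constraints with $(\mu,s)=(M,\sigma)$ as before. □

The error in $\hat\sigma^2$ enters only through its square. A relative error of order $n^{-1/2}$ adds a term of order $\sigma^2$ in probability.

### 5.2 Correlated errors

Suppose that $E$, viewed as a vector, is $N(0,\Sigma)$ with $\Sigma$ known and positive definite, and retain the Euclidean loss. Apply Theorem 4.1 to the whitened data $\Sigma^{-1/2}X$ and the maps $z\mapsto\Sigma^{1/2}g(\Sigma^{1/2}z)$. This is an invertible linear change of coefficients, so dimensions and degrees are preserved. Moreover,
$$\langle\mu-\tilde\mu,g(x)\rangle=\big\langle\Sigma^{-1/2}(\mu-\tilde\mu),\,\Sigma^{1/2}g(x)\big\rangle,\qquad|\Sigma^{1/2}g(x)|^2\le\lambda_{\max}(\Sigma)|g(x)|^2.$$
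The proof of Theorem 4.2 then gives (12) and (13) with $\lambda_{\max}(\Sigma)$ in place of $\sigma^2$.
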